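# Anchored BiLO: Convergence without Time-Scale Separation for Nonlinear PDE Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel local operator learning (BiLO) solves a PDE inverse problem by simultaneously updating the PDE parameters and a network that takes them as input. Its existing theory assumes that the lower level problem is already solved to a small tolerance. We remove this assumption. For nonlinear PDEs we evaluate the lower level loss at a random point, with a truncated exponential law, on the segment joining the current parameter to an anchor where the solution is known. We assume a smooth solution branch over a compact convex parameter set, a linearization along it that is stable in $L^2$, and weights confined to a sufficiently large ball.

For a kernel model and a large enough exponential rate, we prove that this loss is star-convex, even for fully nonlinear equations. One stochastic gradient step per iteration, at one collocation point, then makes the expected sum of all squared hypergradient errors finite, however the parameters are chosen. Consequently, simultaneous gradient descent approaches stationarity at rate $O(1/T)$ for every ratio of the two learning rates, provided each is individually stable. A Barker-adjusted Langevin sampler driven by the model has finite relative entropy to the exact chain over the infinite run, and obeys the same central limit theorem. For two-layer tanh networks of width $N$ with heavy-tailed initialization, the finite-horizon bounds hold with high probability, with an extra $O(N^{-1+2\delta})$ per iteration. Linear PDEs need neither the anchor nor the random point. Our constants are exponential in the rate, and an example shows that star-convexity can force an exponentially small weight on the current parameter.

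## 1. Introduction

Inferring the parameters of a partial differential equation (PDE) from data is usually posed as a constrained optimization problem [3] or as the sampling of a posterior distribution [4]. In both settings the main expense is solving the PDE and its linearization at each parameter value that the algorithm visits.

The BiLO method of Zhang, Miles, Xie and Lowengrub [1] replaces these solves by the training of a network $u(x,\theta;W)$ that has the PDE parameter $\theta$ as an input. The weights $W$ descend on the PDE residual and its $\theta$-derivative, while $\theta$ descends on the data misfit. The experiments in [1] are insensitive to the learning rate of $\theta$, and the analysis of the coupled dynamics is left there as future work.

There are three obstacles to such an analysis. The lower level loss is not convex for a nonlinear PDE. The tangent kernel has no spectral gap on a continuum of collocation points, so training does not contract at a uniform rate. Finally, $\theta$ may move much faster than the network learns, and in a sampler it never settles. We overcome all three, at the price of a small change to the method when the PDE is nonlinear.

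### 1.1 Related work

The theory of **BiLO** bounds the error in the hypergradient [1] and in the posterior [2] by $O(\epsilon)$, assuming that the lower level is solved to tolerance $\epsilon$. It does not show that training reaches this tolerance. Networks that take the upper level variable as input also appear in hyperparameter optimization [5, 6].

**One-shot and single-loop methods** update the state and the parameter together [7, 8, 9, 10]. Their analyses use a contracting state iteration and keep the parameter step small enough for the state to track the solution. For overparameterized networks in bilevel least squares, El Khoury et al. [11] prove stationarity bounds, refitting the inner network at every outer step.

For **Physics-Informed Neural Networks (PINNs)** and a fixed nonlinear PDE, the closest result we know is that of Sirignano, Spiliopoulos and Cohen [12]. They prove convergence of clipped gradient flow on the unmodified residual as width and time tend to infinity. Their equations are semilinear and elliptic, with a bounded nonlinearity and a linearization that is surjective at every state. We use a different loss, allow full nonlinearity, require stability only at the solution, and obtain rates for single-sample updates.

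**Convexification**, due to Klibanov and coauthors, makes a least-squares functional convex on a ball by a Carleman weight in the physical variables [13, 14]. We borrow this idea and put the weight in parameter space. There the residual-gradient condition is Davidenko's equation of numerical continuation [15]. Exponential weights also appear in causal training [16]. The inequality that we obtain is a tangential cone condition [17] that holds on the whole ball.

**Surrogate MCMC** can be made asymptotically exact by continuing to call an exact solver to refine the surrogate [18, 19]. Surrogates are trained jointly with a sampler in [2, 20]. Our sampler calls no solver after the anchor.

We also use the telescoping argument for online least squares [21], whose use in a feedback loop goes back to adaptive control [22]. The network estimates use a fixed comparator near initialization, as in [23], and the ridgelet representation [24].

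### Main Contributions

The results below assume a smooth, linearly stable solution branch, a bounded weight set on which the model represents that branch, and a large enough exponential rate.

- We show that the anchored lower level loss is star-convex. No monotonicity, uniqueness, or small nonlinearity is required of the PDE.
- We bound the total squared hypergradient error for every nonanticipating sequence of parameters, independently of the length of the run. Each iteration uses one collocation point.
- We deduce that simultaneous gradient descent has the $O(1/T)$ stationarity rate of exact gradient descent, with no condition linking the two learning rates. For linear PDEs this applies to the lower level loss of [1] without change.
- We deduce that a single-loop sampler is asymptotically exact for the posterior of the undiscretized PDE, with the asymptotic variance of the exact chain.
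- We verify the model assumptions exactly for kernel models. For finite-width tanh networks with both layers trained, we verify them up to an explicit error that enters all the bounds.
- We show that unmodified BiLO can have spurious fixed points, and that exponentially small weights are in general necessary for star-convexity.

Section 2 presents the method and summarizes the theory. Section 3 checks the assumptions for elliptic, parabolic and hyperbolic equations, and Section 4 concludes. Precise statements and proofs are in the Appendices.

## 2. Method

### 2.1 Anchored BiLO for PDE Inverse Problems

Let $\Omega\subset\mathbb R^d$ be a bounded open set, which includes time for evolution problems. Let $\Theta\subset\mathbb R^m$ be compact and convex, with nonempty interior. We write the PDE as

$$F(x,\mathbf Bu(x),\theta)=0,\qquad x\in\Omega,$$

where $\mathbf Bu$ is a vector of linear differential expressions in $u$, for instance $(u,\nabla u,\nabla^2u)$. Let $u^*(x,\theta)$ be the branch of solutions that defines the forward model. Given a linear observation map $\mathcal O$, data $\hat u$, and a regularizer or negative log-prior $\psi$, set

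$$J(\theta)=\tfrac12|\mathcal Ou^*(\cdot,\theta)-\hat u|^2+\psi(\theta).$$

The data loss $\mathcal L_{\rm data}(\theta,W)$ is the same expression with the model $u(\cdot,\theta;W)$ in place of $u^*$. With the residual $r(x,\theta;W)=F(x,\mathbf Bu(x,\theta;W),\theta)$ and any weight $w>0$, the local operator loss of [1] is

$$\mathcal L_{\rm LO}(\theta,W)=\mathbb E_x\,\ell(x,\theta,W),\qquad \ell=|r|^2+w|\nabla_\theta r|^2 .$$

Here $x$ is uniform on $\Omega$, and $\nabla_\theta r$ is the total derivative.

Fix an **anchor** $\theta_0\in\Theta$ at which the solution $u_0=u^*(\cdot,\theta_0)$ is known. For $\lambda>0$, let $S$ be the minimum of $1$ and an exponential variable of rate $\lambda$. For $\lambda=0$, let $S=1$. The **anchored loss** is

$$\mathcal L_\lambda(\theta,W)=\mathbb E_S\,\mathcal L_{\rm LO}\big(\theta_0+S(\theta-\theta_0),W\big).\tag{1}$$

Thus $\mathcal L_0=\mathcal L_{\rm LO}$. In general, the current parameter is used with probability $e^{-\lambda}$.

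To see why (1) helps, note that the error $e=\mathbf B(u-u^*)$ vanishes at the anchor. The residual-gradient is the linearized operator applied to $\nabla_\theta(u-u^*)$, plus terms that all contain an undifferentiated factor $e$. Under the law of $S$, a Hardy inequality makes $e$ smaller than $\nabla_\theta e$ by a factor of order $1/\lambda$. The linear term therefore dominates, even when the model is far from the solution.

### 2.2 Network Architecture

We build the boundary conditions and the anchor into the model:

$$u(x,\theta;W)=u_0(x)+\chi(x)\big[\mathcal N(x,\theta;W)-\mathcal N(x,\theta_0;W)\big].\tag{2}$$

The factor $\chi$ vanishes where boundary or initial data are prescribed. We consider two choices of $\mathcal N$.

In the **kernel model**, $\mathcal N=W$ is an element of a Sobolev space $H^j(\mathbb R^{d+m})$, initially zero. Each update below adds finitely many derivatives of the Matérn kernel to $W$. The method can thus be run exactly, with $O(T)$ stored terms after $T$ steps.

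In the **two-layer network**,

$$\mathcal N(x,\theta;W)=\frac1{\sqrt N}\sum_{i=1}^N a_i\tanh\big(v_i\cdot(x,\theta,1)\big),\qquad W=(a_i,v_i)_{i=1}^N,\tag{3}$$

and all weights are trained.

In both cases the weights stay in a ball $\mathcal W$ around their initial value. We write $\Pi_{\mathcal W}$ and $\Pi_\Theta$ for the projections onto $\mathcal W$ and $\Theta$.

### 2.3 Algorithm and Theoretical Analysis

**Algorithm.** Start from any $\theta^0\in\Theta$ and $W^0\in\mathcal W$. At iteration $k$, draw a uniform point $x_k\in\Omega$ and a copy $S_k$ of $S$, independently of each other and of the past. Then set

$$W^{k+1}=\Pi_{\mathcal W}\Big(W^k-\alpha_W\nabla_W\ell\big(x_k,\ \theta_0+S_k(\theta^k-\theta_0),\ W^k\big)\Big),\tag{4}$$

$$\theta^{k+1}=\Pi_\Theta\big(\theta^k-\alpha_\theta\,g^k\big),\qquad g^k=\nabla_\theta\mathcal L_{\rm data}(\theta^k,W^k).\tag{5}$$

For Bayesian inference, (5) is replaced by a Langevin proposal with Barker's acceptance rule [25], as described in Appendix A.4.

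**Theoretical Analysis.** Assume that the branch is smooth, that its linearization is stable, and that $\lambda$ exceeds an explicit threshold. For a linear PDE, $\lambda=0$ is allowed. Let $W^\dagger\in\mathcal W$ be weights that represent $u^*$, let $R=\|W^0-W^\dagger\|$, and let $\eta$ be the representation error defined in Appendix A. The kernel model has $\eta=0$, and the network has $\eta=O(N^{-1/2+\delta})$ for any fixed $\delta>0$ and a suitable initialization (Theorem 5).

- *Star-convexity* (Theorem 1). If $\eta=0$, then $\langle\nabla_W\mathcal L_\lambda,W-W^\dagger\rangle\ge\mathcal L_\lambda$ for all $\theta\in\Theta$ and $W\in\mathcal W$.
- *Cumulative error* (Theorem 2). For every small enough constant $\alpha_W$ and every nonanticipating rule for choosing $\theta^k$,
$$\sum_{k<T}\mathbb E|g^k-\nabla J(\theta^k)|^2\le Ce^\lambda\Big(\frac{R^2}{\alpha_W}+T\eta^2\Big).$$
- *Optimization* (Theorem 3). If also $\alpha_\theta$ satisfies the usual step size condition of exact gradient descent, the mean squared projected gradient of $J$ along (4)–(5) is $O(1/T+\eta^2)$.
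- *Sampling* (Theorem 4). Posterior means of bounded functions are computed with mean squared error $O(1/T+\eta^2)$. If $\eta=0$, the entire run has finite relative entropy with respect to the exact chain.

### 2.4 Difference between Anchored BiLO, BiLO, and One-Shot Methods

A **one-shot method** stores the state at the current parameter only. Its target moves whenever $\theta$ moves, which is why the usual analysis compares the two speeds.

In **BiLO**, the parameter is an input, so the lower level problems for all $\theta$ share one minimizer, namely the global solution operator. Moving $\theta$ does not move this target. For a linear PDE and a kernel model, each update decreases the squared distance to it in proportion to the current loss, and that distance can be spent only once. The model need not become accurate on all of $\Theta$.

For a nonlinear PDE, the common minimizer is not enough, because BiLO can stop at a spurious fixed point (Theorem 6). **Anchored BiLO** restores the decrease in distance, in expectation.

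## 3. Examples

We check the stability assumption (A2) of Appendix A for three classes of equations. In each case the spatial domain, $F$ and the branch $u^*$ are smooth, also for $\theta$ in a neighborhood of $\Theta$. The boundary and initial data do not depend on $\theta$. Let $\chi_0$ be a smooth defining function of the spatial domain. For the choices of $\chi$ below, $(u^*-u_0)/\chi$ is smooth, so Theorem 5 applies. Observations in $L^2$ of a subdomain are always admissible.

### 3.1 Fully Nonlinear Elliptic Equations

Take $\mathbf Bu=(u,\nabla u,\nabla^2u)$, Dirichlet data, and $\chi=\chi_0$. Suppose that each linearization $\mathbf L_\theta$ at $u^*$ is uniformly elliptic with trivial kernel. The estimate $\|h\|_{H^2}\le C(\|\mathbf L_\theta h\|+\|h\|)$ holds uniformly in $\theta$ [26, Theorem 9.13]. If (A2) failed, compactness of $\Theta$ and Rellich's theorem would produce a nonzero element in the kernel of some $\mathbf L_\theta$. Point observations are admissible for $d\le3$.

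This covers Darcy flow with a smooth positive coefficient. It also covers the convex solutions of $\det\nabla^2u=f(x,\theta)>0$ on a uniformly convex domain, which are smooth by [27]. The model does not have to remain convex during training.

### 3.2 Parabolic Equations

Consider $u_t=H(x,t,u,\nabla u,\nabla^2u,\theta)$, uniformly parabolic along the branch, with Dirichlet data. Take $\mathbf Bu=(u,u_t,\nabla u,\nabla^2u)$ and $\chi=t\chi_0$. Then (A2) is the $L^2$ estimate for linear parabolic equations with zero initial and boundary data [28, Chapter IV, §9]. Final-time observations in $L^2$ are admissible. Examples are the Fisher–KPP and viscous Burgers equations with smooth compatible data.

### 3.3 Semilinear Wave Equations

Consider $\Box u=f(x,t,u,u_t,\nabla u,\theta)$ with Dirichlet data, on a time interval where the branch is smooth. Take $\mathbf Bu=(u,u_t,\nabla u,\Box u)$ and $\chi=t^2\chi_0$. The energy inequality bounds the first three components of $\mathbf Bh$ by $\|\mathbf L_\theta h\|$. The linearized equation then bounds $\Box h$.

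## 4. Conclusion

For a smooth and linearly stable solution branch, anchored BiLO with a kernel model pays a finite total price for never solving its lower level problem. The bound does not depend on how the upper level moves, so it gives convergence for both optimization and sampling.

The results have several limitations. For nonlinear PDEs the constants contain $e^\lambda$, where $\lambda$ grows with the size of $\mathcal W$, and they may also grow with $d+m$. The optimization theorem gives stationarity of $J$, not global optimality. The network bounds hold in a ball around initialization and do not describe feature learning. We do not treat shocks, singular sources, Adam, fixed collocation grids, or the auxiliary variable that [1] uses for unknown functions. An unknown function is covered when it is given by finitely many parameters $\theta$.

## References

1. R. Z. Zhang, C. E. Miles, X. Xie, J. S. Lowengrub, BiLO: Bilevel local operator learning for PDE inverse problems, arXiv:2404.17789.
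2. R. Z. Zhang, C. E. Miles, X. Xie, J. S. Lowengrub, Bayesian BiLO, arXiv:2507.17019.
3. M. Hinze, R. Pinnau, M. Ulbrich, S. Ulbrich, *Optimization with PDE Constraints*, Springer, 2009.
4. A. M. Stuart, Inverse problems: a Bayesian perspective, Acta Numer. 19 (2010).
5. J. Lorraine, D. Duvenaud, Stochastic hyperparameter optimization through hypernetworks, arXiv:1802.09419.
6. M. MacKay, P. Vicol, J. Lorraine, D. Duvenaud, R. Grosse, Self-tuning networks, ICLR 2019.
7. M. Bonazzoli, H. Haddar, T. A. Vu, Convergence analysis of multi-step one-shot methods for linear inverse problems, arXiv:2207.10372.
8. J. Sirignano, K. Spiliopoulos, Online adjoint methods for optimization of PDEs, arXiv:2101.09621.
9. E. Suonperä, T. Valkonen, Single-loop methods for bilevel parameter learning in inverse imaging, arXiv:2408.08123.
10. Y. Zhou et al., Sharper analysis of single-loop methods for bilevel optimization, arXiv:2607.10263.
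11. F. El Khoury, E. Pauwels, S. Vaiter, M. Arbel, On generalization in bilevel least squares with overparameterized neural networks, arXiv:2611.10803.
12. J. Sirignano, K. Spiliopoulos, S. Cohen, Global convergence of DGM and PINN algorithms for solving nonlinear PDEs, arXiv:2607.24726.
13. A. B. Bakushinskii, M. V. Klibanov, N. A. Koshev, Carleman weight functions for a globally convergent numerical method for ill-posed Cauchy problems for some quasilinear PDEs, arXiv:1608.02874.
14. M. V. Klibanov, J. Li, W. Zhang, Convexification for an inverse parabolic problem, arXiv:2001.01880.
15. E. L. Allgower, K. Georg, *Numerical Continuation Methods*, Springer, 1990.
16. S. Wang, S. Sankaran, P. Perdikaris, Respecting causality for training physics-informed neural networks, Comput. Methods Appl. Mech. Engrg. 421 (2024).
17. M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math. 72 (1995).
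18. P. Conrad, Y. Marzouk, N. Pillai, A. Smith, Accelerating asymptotically exact MCMC for computationally intensive models via local approximations, J. Amer. Statist. Assoc. 111 (2016).
19. A. Davis, Y. Marzouk, A. Smith, N. Pillai, Rate-optimal refinement strategies for local approximation MCMC, Stat. Comput. 32 (2022).
20. P. Zhang, A. Vadeboncoeur, A. Glyn-Davies, M. Girolami, Hierarchical inference and closure learning via adaptive surrogates for ODEs and PDEs, arXiv:2603.03922.
21. N. Cesa-Bianchi, P. Long, M. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, IEEE Trans. Neural Netw. 7 (1996).
22. G. Goodwin, P. Ramadge, P. Caines, Discrete-time multivariable adaptive control, IEEE Trans. Automat. Control 25 (1980).
23. Z. Ji, M. Telgarsky, Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks, ICLR 2020.
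24. N. Murata, An integral representation of functions using three-layered networks and their approximation bounds, Neural Netw. 9 (1996).
25. A. A. Barker, Monte Carlo calculations of the radial distribution functions for a proton-electron plasma, Aust. J. Phys. 18 (1965).
26. D. Gilbarg, N. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
27. L. Caffarelli, L. Nirenberg, J. Spruck, The Dirichlet problem for nonlinear second-order elliptic equations I, Comm. Pure Appl. Math. 37 (1984).
28. O. Ladyzhenskaya, V. Solonnikov, N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.
29. S. Meyn, R. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge, 2009.

## Appendix A. Theoretical Analysis

### A.1 Star-Convexity

**Setup.** We write $|\cdot|$ for Euclidean and Frobenius norms. On functions of $x$, $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure on $\Omega$. Let $d_\Theta$ be the diameter of $\Theta$.

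The operators in $\mathbf B$ have order at most $\nu$ and bounded coefficients independent of $\theta$. A closed subspace $U_0\subset C^\nu(\bar\Omega)$ encodes the homogeneous boundary and initial conditions. The set $\mathcal W$ is a closed convex subset of a separable Hilbert space.

We assume that $\theta\mapsto u(\cdot,\theta;W)$ is $C^1$ into $C^\nu(\bar\Omega)$, and that $u(\cdot,\theta;W)-u^*(\cdot,\theta)\in U_0$ for all $\theta$ and $W$. The $\theta$-derivatives of this difference then also lie in $U_0$. Define

$$P(x,\theta;W)=(\mathbf Bu,\nabla_\theta\mathbf Bu),\qquad P^*(x,\theta)=(\mathbf Bu^*,\nabla_\theta\mathbf Bu^*),$$

$$\mathcal E(\theta,W)=\|P(\cdot,\theta;W)-P^*(\cdot,\theta)\|^2 .$$

The assumptions involve constants $M\ge1$, $K_0,\kappa,\Lambda>0$ and $\eta\ge0$.

**(A1) Smoothness.** The map $\theta\mapsto u^*(\cdot,\theta)$ is $C^2$ into $C^\nu(\bar\Omega)$, solves the PDE, and satisfies $|P^*|\le M$. The function $F(x,p,\theta)$ is $C^2$ in $(p,\theta)$, and these first and second derivatives are bounded by $K_0$ for $|p|\le M$.

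**(A2) Stability along the branch.** With $\mathbf L_\theta h=F_p(x,\mathbf Bu^*,\theta)\mathbf Bh$,
$$\|\mathbf Bh\|\le\kappa\|\mathbf L_\theta h\|\qquad\text{for all }h\in U_0,\ \theta\in\Theta .$$

**(A3) Representation.** $P$ is $C^1$ in $W$, with $|P|\le M$ and $\|D_WP\|_{\rm op}\le\Lambda$ on $\Omega\times\Theta\times\mathcal W$. There is $W^\dagger\in\mathcal W$ such that
$$\big\|P(\cdot,\theta;W)+D_WP(\cdot,\theta;W)[W^\dagger-W]-P^*(\cdot,\theta)\big\|\le\eta\qquad\text{for all }\theta\in\Theta,\ W\in\mathcal W .$$

**(A4) Anchoring.** Put $K=K_0\big(1+\sqrt w\,(3M+1)\big)$. One of the following holds:

- (a) $\|\mathbf B(u(\cdot,\theta_0;W)-u^*(\cdot,\theta_0))\|\le\eta$ for all $W\in\mathcal W$, and $\lambda\ge10\,\kappa\,d_\Theta K/\sqrt w$;
- (b) $F$ is affine in $p$, and $\lambda\ge0$ is arbitrary.

For a model that is affine in $W$, the last condition in (A3) just says that $W^\dagger$ approximates the branch to accuracy $\eta$. In Appendix A, $C$ denotes a constant that is independent of $T,\lambda,\eta,\alpha_W,\alpha_\theta$ and of the iterates.

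**Theorem 1 (Star-convexity and stability).** *Assume (A1)–(A4). For all $\theta\in\Theta$ and $W\in\mathcal W$,*

$$\langle\nabla_W\mathcal L_\lambda(\theta,W),W-W^\dagger\rangle\ge\mathcal L_\lambda(\theta,W)-7K\eta\sqrt{\mathcal L_\lambda(\theta,W)},\tag{6}$$

$$\mathcal E(\theta,W)\le Ce^\lambda\big(\mathcal L_\lambda(\theta,W)+\eta^2\big).\tag{7}$$

*In particular, if $\eta=0$, then $\mathcal L_\lambda(\theta,\cdot)$ is star-convex on $\mathcal W$ about its zero $W^\dagger$, and every stationary point on $\mathcal W$ has zero loss.*

*Proof.* **Step 1: pointwise estimates.** Suppress the arguments $(x,\theta)$, and write $P=(p,q)$ and $P^*=(p^*,q^*)$. Then $\ell=|\mathcal R(P)|^2$, where

$$\mathcal R(P)=\Big(F(p),\ \sqrt w\,\big(F_p(p)q+F_\theta(p)\big)\Big).$$

The PDE and its $\theta$-derivative give $\mathcal R(P^*)=0$. Put $V=P-P^*=(e,e')$, so that $e'=\nabla_\theta e$, and put $\mathcal R_0=(0,\sqrt w\,F_p(p^*)e')$. Direct calculation gives

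$$\mathcal R(P)-\mathcal R_0=\Big(F(p)-F(p^*),\ \sqrt w\big[(F_p(p)-F_p(p^*))q+F_\theta(p)-F_\theta(p^*)\big]\Big),$$

$$D\mathcal R(P)V-\mathcal R_0=\Big(F_p(p)e,\ \sqrt w\big[(F_p(p)-F_p(p^*))e'+F_{pp}(p)[e,q]+F_{\theta p}(p)e\big]\Big).$$

Since $|q|\le M$ and $|e'|\le2M$, assumption (A1) yields

$$|\mathcal R(P)-\mathcal R_0|\le K|e|,\qquad|D\mathcal R(P)V-\mathcal R_0|\le K|e|.\tag{8}$$

Similarly, since $M\ge1$,

$$\|D\mathcal R(P)\|_{\rm op}\le K_0\big(1+\sqrt w(M+2)\big)\le K.\tag{9}$$

**Step 2: a Hardy inequality.** Let $\lambda>0$, and let $\phi$ be a $C^1$ map from $[0,1]$ to a Hilbert space with $\phi(0)=0$. The law of $S$ is $\lambda e^{-\lambda s}ds+e^{-\lambda}\delta_1$, and $\mathbb P(S>s)=e^{-\lambda s}$ for $s<1$. Hence

$$\mathbb E\|\phi(S)\|^2=2\int_0^1\langle\phi,\phi'\rangle e^{-\lambda s}\,ds\le\frac2\lambda\,\mathbb E\big[\|\phi(S)\|\,\|\phi'(S)\|\big].$$

By the Cauchy–Schwarz inequality,

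$$\mathbb E\|\phi(S)\|^2\le\frac4{\lambda^2}\,\mathbb E\|\phi'(S)\|^2.\tag{10}$$

**Step 3: absorbing the nonlinear terms.** Fix $\theta$ and $W$, and let $\theta_s=\theta_0+s(\theta-\theta_0)$. For a function $\phi(x,\theta)$, set $\|\phi\|_\lambda^2=\mathbb E\|\phi(\cdot,\theta_S)\|^2$. Then $\mathcal L_\lambda=\|\mathcal R\|_\lambda^2$, where $\mathcal R=\mathcal R(P)$. Apply (A2) to each $\partial_{\theta_i}(u-u^*)$, and then use (8):

$$\|e'\|_\lambda\le\frac\kappa{\sqrt w}\|\mathcal R_0\|_\lambda\le\frac\kappa{\sqrt w}\big(\|\mathcal R\|_\lambda+K\|e\|_\lambda\big).\tag{11}$$

In case (a), apply (10) to $\phi(s)=e(\cdot,\theta_s)-e(\cdot,\theta_0)$. This gives $\|e\|_\lambda\le\eta+2d_\Theta\|e'\|_\lambda/\lambda$. By (11) and the lower bound on $\lambda$,

$$K\|e\|_\lambda\le K\eta+\tfrac15\big(\|\mathcal R\|_\lambda+K\|e\|_\lambda\big),$$

that is,

$$K\|e\|_\lambda\le\tfrac14\|\mathcal R\|_\lambda+\tfrac54K\eta.\tag{12}$$

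Combining (12) with (8), we obtain

$$\|D\mathcal R(P)V-\mathcal R\|_\lambda\le\tfrac12\|\mathcal R\|_\lambda+\tfrac52K\eta.\tag{13}$$

In case (b), $\mathcal R$ is affine in $P$, so the left side of (13) is zero. Moreover $F(p)=\mathbf L_\theta(u-u^*)$, so (A2) gives $\|e\|_\lambda\le\kappa\|\mathcal R\|_\lambda$ in place of (12).

**Step 4: conclusion.** By (A3), $D_WP[W-W^\dagger]=V-\rho$ with $\|\rho\|_\lambda\le\eta$. Using (9) and (13),

$$\begin{aligned}\langle\nabla_W\mathcal L_\lambda,W-W^\dagger\rangle&=2\langle\mathcal R,D\mathcal R(P)(V-\rho)\rangle_\lambda\\&\ge2\|\mathcal R\|_\lambda^2-2\|\mathcal R\|_\lambda\big(\tfrac12\|\mathcal R\|_\lambda+\tfrac52K\eta+K\eta\big).\end{aligned}$$

This is (6). In both cases, (11) and the bound on $\|e\|_\lambda$ give $\|V\|_\lambda^2\le C(\mathcal L_\lambda+\eta^2)$. Since $\mathbb P(S=1)=e^{-\lambda}$, we have $\mathcal E\le e^\lambda\|V\|_\lambda^2$, which proves (7).

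If $\eta=0$, then (A3) at $W=W^\dagger$ gives $\mathcal L_\lambda(\theta,W^\dagger)=0$. At a stationary point on $\mathcal W$, the left side of (6) is nonpositive, so the loss vanishes. ∎

### A.2 Cumulative Error

**Setup.** We add an assumption on the data loss.

**(A5) Observations.** $\psi$ is $C^2$ on $\Theta$. The map $\mathcal O$ is bounded and linear from $C^\nu(\bar\Omega)$ to a Hilbert space, and $|\mathcal Oh|\le C\|\mathbf Bh\|$ for $h\in U_0$.

A sequence $\theta^k\in\Theta$ is *nonanticipating* if there is a filtration $(\mathcal G_k)$ such that $\theta^k$ and $W^k$ are $\mathcal G_k$-measurable and $(x_k,S_k)$ is independent of $\mathcal G_k$. The sequence may be random, adversarial, and make jumps of any size. Define

$$R=\|W^0-W^\dagger\|,\qquad \mathcal B_T=e^\lambda\Big(\frac{R^2}{\alpha_W}+T\eta^2\Big).$$

**Theorem 2 (Cumulative error bound).** *Assume (A1)–(A5) and $0<\alpha_W\le1/(8K^2\Lambda^2)$. For every nonanticipating sequence $\theta^k$, the weights (4) satisfy*

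$$\sum_{k<T}\mathbb E\,\mathcal E(\theta^k,W^k)\le C\mathcal B_T\qquad\text{for all }T.\tag{14}$$

*Moreover, for all $\theta\in\Theta$ and $W\in\mathcal W$,*

$$|\mathcal L_{\rm data}(\theta,W)-J(\theta)|^2+|\nabla_\theta\mathcal L_{\rm data}(\theta,W)-\nabla J(\theta)|^2\le C\,\mathcal E(\theta,W).\tag{15}$$

*Hence, if $\eta=0$, the squared hypergradient errors have a finite expected sum.*

*Proof.* Write $\mathcal L_k=\mathcal L_\lambda(\theta^k,W^k)$. Given $\mathcal G_k$, the stochastic gradient in (4) has mean $\nabla_W\mathcal L_\lambda(\theta^k,W^k)$. By (9) and (A3), $\|\nabla_W\ell\|^2\le4K^2\Lambda^2\ell$, so its conditional second moment is at most $4K^2\Lambda^2\mathcal L_k$.

The right side of (6) is at least $\frac12\mathcal L_k-25K^2\eta^2$. The projection does not increase the distance to $W^\dagger\in\mathcal W$. Therefore

$$\begin{aligned}\mathbb E\big[\|W^{k+1}-W^\dagger\|^2\mid\mathcal G_k\big]&\le\|W^k-W^\dagger\|^2-\alpha_W\mathcal L_k+50\alpha_WK^2\eta^2+4\alpha_W^2K^2\Lambda^2\mathcal L_k\\&\le\|W^k-W^\dagger\|^2-\tfrac12\alpha_W\mathcal L_k+50\alpha_WK^2\eta^2 .\end{aligned}$$

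The point $W^\dagger$ does not depend on $\theta^k$, so these inequalities telescope:

$$\sum_{k<T}\mathbb E\mathcal L_k\le\frac{2R^2}{\alpha_W}+100K^2\eta^2T .$$

Now (7) gives (14).

For (15), assumption (A5) gives $|\mathcal O(u-u^*)|+|\mathcal O\nabla_\theta(u-u^*)|\le C\sqrt{\mathcal E}$, and $\mathcal E\le4M^2$. The quantities $\mathcal Ou^*$ and $\mathcal O\nabla_\theta u^*$ are bounded on $\Theta$, and hence so is $\mathcal Ou$. The claim follows from the identities

$$\mathcal L_{\rm data}-J=\tfrac12\big\langle\mathcal O(u-u^*),\ \mathcal Ou+\mathcal Ou^*-2\hat u\big\rangle,$$

$$\partial_{\theta_i}(\mathcal L_{\rm data}-J)=\big\langle\mathcal O\partial_{\theta_i}(u-u^*),\mathcal Ou-\hat u\big\rangle+\big\langle\mathcal O\partial_{\theta_i}u^*,\mathcal O(u-u^*)\big\rangle .\qquad∎$$

A constant sequence $\theta^k=\theta$ is allowed. In that case Theorem 2 is a global convergence result for the nonlinear forward problem.

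### A.3 Optimization

**Setup.** By (A1) and (A5), $\nabla J$ is Lipschitz on $\Theta$, with some constant $L_J>0$. The projected gradient

$$\Gamma(\theta)=\frac{\theta-\Pi_\Theta(\theta-\alpha_\theta\nabla J(\theta))}{\alpha_\theta}$$

vanishes exactly at the stationary points of $J$ on $\Theta$.

**Theorem 3 (Convergence for every ratio of learning rates).** *Assume (A1)–(A5), $0<\alpha_W\le1/(8K^2\Lambda^2)$ and $0<\alpha_\theta\le1/L_J$. Then (4)–(5) satisfies*

$$\frac1T\sum_{k<T}\mathbb E|\Gamma(\theta^k)|^2\le\frac{8\,(J(\theta^0)-\min J)}{\alpha_\theta T}+Ce^\lambda\Big(\frac{R^2}{\alpha_WT}+\eta^2\Big).$$

*If $\eta=0$, then almost surely $\mathcal E(\theta^k,W^k)\to0$ and every limit point of $\theta^k$ is stationary for $J$. If, in addition, $J$ has finitely many stationary points, then $\theta^k$ converges almost surely.*

*Proof.* Put $\Gamma_k=(\theta^k-\theta^{k+1})/\alpha_\theta$ and $\delta_k=g^k-\nabla J(\theta^k)$. The properties of the projection give $\langle g^k,\Gamma_k\rangle\ge|\Gamma_k|^2$ and $|\Gamma(\theta^k)-\Gamma_k|\le|\delta_k|$. Since $\alpha_\theta L_J\le1$,

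$$\begin{aligned}J(\theta^{k+1})-J(\theta^k)&\le-\alpha_\theta\langle g^k-\delta_k,\Gamma_k\rangle+\tfrac12\alpha_\theta|\Gamma_k|^2\\&\le-\tfrac14\alpha_\theta|\Gamma_k|^2+\alpha_\theta|\delta_k|^2 .\end{aligned}$$

Sum over $k$ and use $|\Gamma(\theta^k)|^2\le2|\Gamma_k|^2+2|\delta_k|^2$:

$$\sum_{k<T}|\Gamma(\theta^k)|^2\le\frac{8(J(\theta^0)-\min J)}{\alpha_\theta}+10\sum_{k<T}|\delta_k|^2 .$$

Theorem 2 bounds the expectation of the last sum.

If $\eta=0$, the series of $\mathcal E(\theta^k,W^k)$, $|\Gamma(\theta^k)|^2$ and $|\Gamma_k|^2$ all converge almost surely. Limit points are stationary because $\Gamma$ is continuous. Since $|\theta^{k+1}-\theta^k|\to0$, the set of limit points is connected, and so it is a single point when it is finite. ∎

### A.4 Sampling

**Setup.** Let $\pi\propto e^{-J}$ on $\Theta$ be the posterior, and fix any step size $\tau>0$. A *query* at $\vartheta\in\Theta$ returns $(\mathcal L_{\rm data},\nabla_\theta\mathcal L_{\rm data})$ at $\vartheta$ and the current weights. It then performs one update (4), with $\vartheta$ in place of $\theta^k$. One step of the sampler from $\theta$ is as follows.

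1. Query $\theta$ to obtain $(y,g)$. Propose $\theta'=\theta-\tau g+\sqrt{2\tau}\,\xi$, with $\xi$ standard normal.
2. If $\theta'\notin\Theta$, query $\theta$ again and reject the proposal.
3. Otherwise, query $\theta'$ to obtain $(y',g')$. Accept with probability $1/(1+e^{-a})$, where
$$a=y-y'+\frac{|\theta'-\theta+\tau g|^2-|\theta-\theta'+\tau g'|^2}{4\tau}.$$

The *exact chain* uses the true values $(J,\nabla J)$ instead, and is reversible with respect to $\pi$. Both chains start at $\theta^0$. In this subsection $C$ may also depend on $\tau$.

**Theorem 4 (Exactness of the single-loop sampler).** *Assume (A1)–(A5) and $0<\alpha_W\le1/(8K^2\Lambda^2)$. Let $\varphi:\Theta\to\mathbb R$ be bounded and measurable, and let $\bar\varphi_T=T^{-1}\sum_{k<T}\varphi(\theta^k)$.*

1. *The relative entropy of the law of $(\theta^0,\dots,\theta^T)$ with respect to that of the exact chain is at most $C\mathcal B_{2T}$.*
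2. *$\mathbb E|\bar\varphi_T-\pi(\varphi)|^2\le C\|\varphi\|_\infty^2(1+\mathcal B_{2T})/T$.*
3. *If $\eta=0$, the relative entropy for the whole infinite path is at most $Ce^\lambda R^2/\alpha_W$. The law of $(\theta^k)_{k\ge n}$ converges in total variation, as $n\to\infty$, to that of the stationary exact chain. Moreover, $\bar\varphi_T\to\pi(\varphi)$ almost surely, and $\sqrt T(\bar\varphi_T-\pi(\varphi))$ has the same normal limit as for the exact chain.*

*Proof.* The queried points form a nonanticipating sequence. Let $\mathcal E_i$ be the value of $\mathcal E$ at query $i$, before the weights are updated. Step $k$ makes the queries $2k$ and $2k+1$.

Let $\mathbb P$ be the joint law of the collocation samples, proposals and acceptance decisions. Let $\mathbb Q_n$ be the law of the same variables when, from step $n$ onward, proposals and decisions use the exact values. Under $\mathbb Q_n$ the weights are still updated by the same rule, and $(\theta^k)_{k\ge n}$ is the exact chain.

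**Part 1.** Compare the conditional laws under $\mathbb P$ and $\mathbb Q_n$ in a step $k\ge n$. The collocation samples have the same law. The two Gaussian proposals have relative entropy $\tau|g-\nabla J(\theta)|^2/4$.

For $\theta'\in\Theta$, the two decisions are Bernoulli with log-odds $a$ and $a^*$, where $a^*$ uses the exact values. Their relative entropy is at most $(a-a^*)^2/8$, because the second derivative of $\log(1+e^a)$ is at most $1/4$. All points and gradients in the formula for $a$ are bounded, so (15) gives $(a-a^*)^2\le C(\mathcal E_{2k}+\mathcal E_{2k+1})$.

By the chain rule for relative entropy, on the first $T$ steps,

$$\mathrm{KL}_T(\mathbb P\,\|\,\mathbb Q_n)\le C\sum_{2n\le i<2T}\mathbb E_{\mathbb P}\,\mathcal E_i .\tag{16}$$

Take $n=0$ and apply (14). Passing to the marginal law of the $\theta^k$ does not increase relative entropy.

**Part 2.** The exact transition kernel $\mathsf K$ dominates a positive multiple of Lebesgue measure on $\Theta$, since its proposal density and acceptance probability are bounded below on $\Theta\times\Theta$. By Doeblin's theorem, $\sup_\theta\|\mathsf K^n(\theta,\cdot)-\pi\|_{\rm TV}\le\varrho^n$ for some $\varrho<1$. Thus $\Psi=\sum_{n\ge0}\mathsf K^n(\varphi-\pi(\varphi))$ satisfies $\|\Psi\|_\infty\le C\|\varphi\|_\infty$, and

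$$T(\bar\varphi_T-\pi(\varphi))=Z_T+\Psi(\theta^0)-\Psi(\theta^T),\qquad Z_T=\sum_{k<T}\big(\Psi(\theta^{k+1})-\mathsf K\Psi(\theta^k)\big).$$

Under $\mathbb Q_0$, $Z_T$ is a martingale with increments bounded by $c=C\|\varphi\|_\infty$. Hoeffding's lemma gives $\mathbb E_{\mathbb Q_0}e^{tZ_T}\le e^{t^2c^2T/2}$. Substitute $t=\xi/\sqrt{2c^2T}$ and average over a scalar standard normal $\xi$. This gives $\mathbb E_{\mathbb Q_0}e^{Z_T^2/(4c^2T)}\le\sqrt2$.

The entropy inequality $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^X$ now yields

$$\mathbb E_{\mathbb P}Z_T^2\le4c^2T\big(C\mathcal B_{2T}+\log\sqrt2\big),$$

which proves Part 2.

**Part 3.** Let $\eta=0$. Relative entropy on the infinite path space is the supremum of the finite-horizon values. By (16) and (14), $\epsilon_n=\mathrm{KL}(\mathbb P\|\mathbb Q_n)$ is bounded by the tail of a convergent series. Hence $\epsilon_0\le Ce^\lambda R^2/\alpha_W$ and $\epsilon_n\to0$.

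By Pinsker's inequality, the law of $(\theta^k)_{k\ge2n}$ is within $\sqrt{\epsilon_n/2}+\varrho^n$ of the stationary exact chain in total variation. A uniformly ergodic chain satisfies the strong law and the central limit theorem for bounded $\varphi$ [29, Chapter 17]. Neither limit is affected by the first $2n$ terms. Letting $T\to\infty$ and then $n\to\infty$ transfers both to $\mathbb P$. ∎

## Appendix B. Kernel Models and Finite-Width Networks

**Setup.** We use the model (2), with $u_0=u^*(\cdot,\theta_0)$. We assume that $\chi\in C^\nu(\bar\Omega)$, that $\chi\,C^\nu(\bar\Omega)\subset U_0$, and that

$$u^*(x,\theta)=u_0(x)+\chi(x)\big[G(x,\theta)-G(x,\theta_0)\big]$$

for a compactly supported $G:\mathbb R^{d+m}\to\mathbb R$. Fix an integer $j>(d+m)/2+\nu+1$. Let $\mathcal W$ be the ball of radius $R_0$ around $W^0$.

For the network, fix $\delta\in(0,\frac12)$ and an integer $n\ge\max\{2j,(\nu+1)/\delta\}$, and put $\gamma=n+d+m+2$. Initialize $a_i=0$, and draw the $v_i^0$ independently from the density $\mu(v)\propto(1+|v|)^{-\gamma}$ on $\mathbb R^{d+m+1}$.

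**Theorem 5 (Verification of the model assumptions).** *In this setup the model equals $u^*$ at $\theta_0$ for every $W$, and the following hold.*

1. *If $G\in H^j$ and $R_0\ge\|G\|_{H^j}$, the kernel model satisfies (A3) with $\eta=0$.*
2. *If $G\in C^{2\gamma}$, there is $R_*<\infty$ with the following property. For every $R_0\ge R_*$, $\epsilon\in(0,1)$ and $N\ge1$, with probability at least $1-\epsilon$ over the initialization, the network (3) satisfies (A3) with $\eta\le CN^{-1/2+\delta}$. The constants $M$, $\Lambda$ and $C$ are deterministic and independent of $N$.*

*Proof.* Let $Y$ be an open ball containing $\bar\Omega\times\Theta$, and let $X=C^{\nu+1}(\bar Y)$. There is a bounded linear map $\mathcal T$ from $X$ to the bounded functions on $\Omega\times\Theta$ such that

$$P=(\mathbf Bu_0,0)+\mathcal T\mathcal N,\qquad P^*=(\mathbf Bu_0,0)+\mathcal TG .$$

It therefore suffices to bound $\mathcal N(W)$, $D\mathcal N(W)$ and $\mathcal N(W)+D\mathcal N(W)[W^\dagger-W]-G$ in $X$. Part 1 follows from the embedding $H^j(Y)\subset X$, with $W^\dagger=G$. We prove Part 2 in three steps.

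**Step 1: integral representation.** Write $y=(x,\theta)$, $v=(\omega,b)$ and $G(y)=\int\hat G(\xi)e^{-i\xi\cdot y}d\xi$. Since $G\in C_c^{2\gamma}$, every derivative of $\hat G$ is $O((1+|\xi|)^{-2\gamma})$. For a complex-valued $\zeta\in C_c^\infty(1,2)$, set

$$c(\omega,b)=\int_1^2\hat G(t\omega)\,\zeta(t)\,e^{itb}\,dt .$$

Integrating by parts $\gamma$ times gives

$$|c(\omega,b)|\le C(1+|\omega|)^{-\gamma}(1+|b|)^{-\gamma}\le C(1+|v|)^{-\gamma}.$$

Away from $t=0$, the distributional Fourier transform $\int\tanh(b)e^{itb}db$ equals $i\pi/\sinh(\pi t/2)$. Integrating first in $b$ and then in $\omega$, we find

$$\iint c(\omega,b)\tanh(\omega\cdot y+b)\,db\,d\omega=G(y)\int_1^2\frac{i\pi\,\zeta(t)}{t^{d+m}\sinh(\pi t/2)}\,dt .$$

Choose $\zeta$ so that the last integral is $1$. Put $A=\operatorname{Re}c/\mu$, and let $\phi(v)\in X$ be the function $y\mapsto\tanh(\omega\cdot y+b)$. Then $A$ is bounded and $G=\mathbb E_\mu[A(v)\phi(v)]$.

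**Step 2: the comparator.** Let $R_*=\|A\|_\infty$. Define $W^\dagger$ by $a_i^\dagger=A(v_i^0)/\sqrt N$ and $v_i^\dagger=v_i^0$, so that $W^\dagger\in\mathcal W$.

The density $\mu$ has a finite moment of order $n\ge2j$, and $\|\phi(v)\|_{H^j(Y)}\le C(1+|v|)^j$. By independence, $\mathbb E\|\mathcal N(W^\dagger)-G\|_{H^j(Y)}^2\le C/N$. Markov's inequality shows that, with probability at least $1-\epsilon$,

$$\|\mathcal N(W^\dagger)-G\|_X\le CN^{-1/2},\qquad\frac1N\sum_i(1+|v_i^0|)^n\le C .$$

We work on this event. The numbers $m_i=(1+|v_i^0|+R_0)^{\nu+1}$ then satisfy $N^{-1}\sum_im_i^2\le C$ and $\max_im_i\le CN^\delta$.

**Step 3: bounds on the ball.** For $|v-v_i^0|\le R_0$, both $\|\phi(v)\|_X$ and $\|D\phi(v)\|$ are at most $Cm_i$. For $W=(a,v)\in\mathcal W$, the Cauchy–Schwarz inequality gives

$$\|\mathcal N(W)\|_X\le CR_0,\qquad\|D\mathcal N(W)\|\le C\big(1+R_0N^{-1/2}\max_im_i\big)\le C .$$

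Finally,

$$\mathcal N(W)+D\mathcal N(W)[W^\dagger-W]-\mathcal N(W^\dagger)=\frac1{\sqrt N}\sum_i\Big(a_i^\dagger\big(\phi(v_i)-\phi(v_i^0)\big)+a_iD\phi(v_i)[v_i^0-v_i]\Big).$$

Its norm in $X$ is at most $CN^{-1/2}\max_im_i\,(|a^\dagger|+|a|)\,|v-v^0|\le CN^{-1/2+\delta}$. Together with Step 2, this proves (A3). ∎

If $u_0$ in (2) is replaced by an approximation $\tilde u_0$ with $\tilde u_0-u_0\in U_0$, the model shifts by a function independent of $\theta$ and $W$. The same conclusions then hold after enlarging $M$ and adding $\|\mathbf B(\tilde u_0-u_0)\|$ to $\eta$.

## Appendix C. Necessity of the Exponential Weight

**Setup.** Consider

$$-u''+f(u-\theta)=0\ \text{ on }(0,1),\qquad u'(0)=u'(1)=0,\qquad f(z)=z+2\sin z,\tag{17}$$

with $\Theta=[0,2]$ and $\theta_0=0$. Since $zf(z)>0$ for $z\ne0$, testing with $u-\theta$ shows that $u^*=\theta$ is the only solution. The linearization is $-h''+3h$, so (A2) holds with $\mathbf Bu=(u,u'')$. The constant $K_0$ does not depend on $M$, so for fixed $w$ the threshold in (A4)(a) is $O(M)$. This gives $\mathbb P(S=1)\ge e^{-CM}$ at the threshold.

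**Theorem 6 (Spurious fixed points and sharpness).** *Fix $w>0$ and consider (17).*

1. *Take the model $u=W\theta$ with $\mathcal W=[-6,6]$, which contains $u^*$. Observe $u$ in $L^2(0,1)$, with $\hat u=1+4\pi/3$ and $\psi=0$. For $\lambda=0$, the point $(\theta,W)=(1,\hat u)$ is a fixed point of (4)–(5) for all learning rates. It has zero data loss and is a strict local minimizer of $\mathcal L_{\rm LO}(1,\cdot)$, but $J'(1)\ne0$.*
2. *There is an absolute constant $\varrho<1$ such that the following holds for all large $M$. Let $S$ have any law on $[0,1]$. Suppose that the loss (1) at $\theta=1$ is star-convex about $u^*$ on the class of models $u=\theta+e(\theta)$ with $e$ smooth, $e(0)=0$ and $|e'|\le M$. Then $\mathbb P(S=1)\le\varrho^{\lfloor M/8\rfloor}$.*

*Proof.* **Part 1.** With $z=W-1$, the loss at $\theta=1$ is $f(z)^2+wz^2f'(z)^2$. At $z=4\pi/3$ we have $f>0$, $f'=0$ and $f''>0$. The first term therefore has a strict local minimum there, and the second term vanishes. The data loss $\frac12(W\theta-\hat u)^2$ is zero, so both gradients vanish. On the other hand, $J'(1)=1-\hat u=-4\pi/3$.

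**Part 2.** The loss is $\mathbb E[f(e(S))^2+wf'(e(S))^2e'(S)^2]$. Star-convexity implies that its derivative along $t\mapsto te$ at $t=1$ is nonnegative. This says that $\mathbb E\,I(S)\ge0$, where

$$I=e\,f(e)f'(e)+w\,e'^2\,\Phi(e),\qquad\Phi(z)=f'(z)\big(f'(z)+zf''(z)\big).$$

Since $\Phi(\pi/2)=1-\pi$, there is $\epsilon\in(0,0.4)$ such that $\Phi\le-2$ within distance $\epsilon$ of $\pi/2$. Let $C_0\ge1$ bound $|zf(z)f'(z)|$ and $|\Phi(z)|$ on $[0,2]$, and assume $wM^2\ge8C_0$.

Let $\sigma$ be a smooth nondecreasing function with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'\le2$. For $h=8/M$, $a\ge0$ and a phase $\beta$, take

$$e(s)=\sigma\Big(\frac{s-a}h\Big)\Big(\frac\pi2+\epsilon\sin\Big(\frac{Ms}{2\epsilon}+\beta\Big)\Big).$$

Then $e(0)=0$, $0\le e\le2$ and $|e'|\le M$. Let $\bar I$ be the average of $I$ over $\beta\in[0,2\pi]$. We have:

- $\bar I=0$ for $s\le a$;
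- $\bar I\le C_0(1+wM^2)\le2C_0wM^2$ for $a<s<a+h$;
- $\bar I\le C_0-wM^2/4\le-wM^2/8$ for $s\ge a+h$, since the average of $e'^2$ there is $M^2/8$.

Thus $\mathbb E\,\bar I(S)\ge0$ gives $\mathbb P(S\ge a+h)\le16C_0\,\mathbb P(a<S<a+h)$. It follows that

$$\mathbb P(S\ge a+h)\le\varrho\,\mathbb P(S\ge a),\qquad\varrho=\frac{16C_0}{1+16C_0}.$$

Apply this with $a=0,h,\dots,(\lfloor M/8\rfloor-1)h$ to finish the proof. ∎
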